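# Submodular Partitioning via Tangent Graphs: Polylogarithmic Guarantees for Explicit Deep Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparsest cut, balanced cut and linear ordering for non-negative costs built from deep submodular functions (DSFs), such as the mutual information $f(A)+f(V\setminus A)-f(V)$ of a DSF $f$. With polynomially many value queries, sparsest cut on $n$ elements cannot be approximated within $o(\sqrt{n/\log n})$, even for two-layer DSFs. We show that access to the network removes this barrier.

For uniform or product demands we give a randomized polynomial-time $O(\sqrt{\log n})$-approximation, which is the Arora–Rao–Vazirani ratio for graphs. It holds at every depth and width and for all monotone concave activations, counting an exact arithmetic operation or activation evaluation as one step. We also obtain $O(\log n)$ for arbitrary demands, a bicriteria $O(\sqrt{\log n})$ for cuts of constant balance, and $O(\log^{3/2}n)$ for linear ordering.

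The main tool is an efficiently computable graph whose cut function lies below the cost everywhere and equals it on a prescribed chain of sets. For mutual information, the results extend to networks with log-determinant features of norm at most $\kappa\ge2$, with an extra factor $O(\log n\log^2\kappa)$.

## 1 Introduction

Most lower bounds in submodular optimization treat the objective as a black box. A deep submodular function [6, 12], by contrast, comes with a network of non-negative weights and concave activations. Bai, Noble and Bilmes [5] showed that this network has algorithmic value. By maximizing its concave extension and rounding, they beat the ratio $1-1/e$ under a matroid constraint, provided that the rank is large and the first-layer weights are comparable.

How large can the advantage of knowing the network be? For monotone maximization it is at most a constant, since $1-1/e$ is always achievable. Partitioning problems, which model clustering [18], leave much more room. Svitkina and Fleischer [21] proved that the oracle ratio for submodular sparsest cut and balanced cut is $\Theta(\sqrt{n/\log n})$. Their hard instances are two-layer DSFs (Appendix F).

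We prove that the network reduces this ratio exponentially, to $O(\sqrt{\log n})$ for product demands and $O(\log n)$ for arbitrary demands (Theorem 2). The cost must be non-negative, but there is no condition on depth, width, weight ratios or curvature.

As in [5], the proof identifies a property that survives both weighted sums and concave functions. Here the property is having a graph as a tight lower bound. It survives with no loss, so nothing accumulates with depth.

**Related work.** Arora, Rao and Vazirani [3] obtained $O(\sqrt{\log n})$ for uniform sparsest cut in graphs, which is a special case of our problem. A recent preprint [19] reports a nearly matching integrality gap. The same ratio is known for directed graphs [2], vertex separators [13] and hypergraphs [17].

The closest work is by Chen, Orecchia and Tani [11], related to the polymatroidal networks of [10]. They obtain $O(\sqrt{\log n})$ for sums of terms $\min\{F_1(A),F_2(V\setminus A)\}$ with $F_1,F_2$ monotone submodular. Our method handles these terms together with arbitrary DSF terms. Abboud and Schwartz [1] settle the oracle version of linear ordering, using an $O(\sqrt{n/\log n})$ sparsest cut routine.

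One-layer DSFs can be represented by graphs with auxiliary vertices [14]. Deeper piecewise-linear networks can be unfolded into such graphs, so graph algorithms already apply at constant depth with few linear pieces. The unfolding is exponential in the depth, however, and even one square-root unit can require exponentially many arcs to represent exactly (Appendix F). We know of no earlier polylogarithmic guarantee for general DSFs or for Gaussian mutual information.

## 2 Background and Problem Setup

Let $|V|=n\ge2$, and write $x(A)=\sum_{i\in A}x_i$. For a weighted digraph $H$, let $\operatorname{cut}_H(S)$ be the weight of the arcs leaving $S$. For an undirected graph it is the weight of the edges crossing $S$.

The *prefixes* of an order $\sigma$ of $V$ are its $n+1$ initial segments. The *greedy vector* of $f$ for $\sigma$ has entries $x_i=f(X\cup\{i\})-f(X)$, where $X$ is the set of predecessors of $i$. If $f$ is submodular and $f(\emptyset)=0$, then $x(A)\le f(A)$ for all $A$, with equality on prefixes.

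### 2.1 Deep Submodular Functions

A *network* is a directed acyclic graph. Its sources, called *features*, compute monotone submodular functions that vanish on $\emptyset$. Every other node $v$ computes
$$f_v(A)=\phi_v\Big(\sum_u w_{vu}f_u(A)\Big),$$
where $w_{vu}\ge0$ and $\phi_v$ is concave and non-decreasing with $\phi_v(0)=0$. Each $f_v$ is monotone submodular [6]. If the features are the indicators $\mathbf 1[i\in A]$, the output is a *monotone DSF*.

A *DSF cost* is a **non-negative** function
$$g(A)=f_1(A)+f_2(V\setminus A)+m(A),\tag{1}$$
where $f_1,f_2$ are monotone DSFs and $m$ is affine (modular plus a constant, with arbitrary signs). Every DSF cost is submodular. Examples include:

- non-negative DSFs with a final modular term, as defined in [6];
- directed graph cuts and hypergraph cuts;
- the mutual information $I_f(A)=f(A)+f(V\setminus A)-f(V)$ of a monotone DSF $f$.

We write $N$ for the total number of nodes and wires. Exact real arithmetic, square roots, logarithms and activation evaluations have unit cost. *Polynomial time* means polynomial in $n$, $N$ and the bit length of the demands or weights below. Randomized algorithms succeed with probability at least $1-2^{-n}$.

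### 2.2 Partitioning Problems

**Sparsest cut.** We are given rational demands $\omega_{ij}\ge0$ on unordered pairs, normalized to sum to $1$. Let $\omega(A)$ be the total demand separated by $A$. The goal is to minimize $g(A)/\omega(A)$ over sets with $\omega(A)>0$. *Product demands* have $\omega_{ij}\propto\pi_i\pi_j$ for some $\pi\ge0$, and they include uniform demands.

**Balanced cut.** We are given a rational probability vector $\pi$ and $b\in(0,1/2]$. A set is *$b$-balanced* if $b\le\pi(A)\le1-b$. The goal is to minimize $g$ over such sets, and we assume that one exists.

**Linear ordering.** The goal is an order that minimizes the sum of $g$ over its non-empty prefixes.

## 3 Graph Lower Bounds for DSFs

### 3.1 Pairing Two Greedy Vectors

A matrix $D\in\mathbb R_+^{V\times V}$ defines the coverage function
$$C_D(A)=\sum_{i,j}D_{ij}\,\mathbf 1[i\in A\text{ or }j\in A].$$

**Definition 1.** Fix two orders $\sigma,\tau$, and let $x,y$ be the corresponding greedy vectors of $f$. For $\rho\ge1$, a *$\rho$-pairing* of $f$ is a matrix $D\ge0$ with row sums $x$ and column sums $y$ such that, for some $z\ge0$ with $z(V)=f(V)$,
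$$C_D(A)+(\rho-1)z(A)\le\rho f(A)\qquad\text{for all }A.\tag{2}$$

For $\rho=1$, condition (2) says simply that $C_D\le f$. Larger values of $\rho$ are needed only in Section 5.

**Theorem 1.** *Fix two orders. From $\rho$-pairings of the features of a network, a $\rho$-pairing of its output can be computed in $O(n^3N)$ steps. In particular, a $1$-pairing of any monotone DSF can be computed in this time.*

A $1$-pairing is a fractional version of the exchange bijection in a strongly base orderable matroid [8]. The proof in Appendix A adapts the classical argument that truncation preserves such bijections.

### 3.2 Tangent Graphs

Add two terminals and put $V'=V\cup\{s,t\}$.

**Definition 2.** A digraph $H$ on $V'$ with non-negative weights is a *$\rho$-tangent graph* of $g$ along $\sigma$ if

- $\operatorname{cut}_H(A\cup\{s\})\le g(A)$ for every $A\subseteq V$, and
- $g(X)\le\rho\operatorname{cut}_H(X\cup\{s\})$ for every prefix $X$ of $\sigma$.

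**Lemma 1.** *For every DSF cost and every order, a $1$-tangent graph can be computed in polynomial time.*

Tangent graphs add when the costs add. The terms $\min\{F_1(A),F_2(V\setminus A)\}$ of [11], with $F_1(\emptyset)=F_2(\emptyset)=0$, also have $1$-tangent graphs. To see this, lay out the greedy entries of $F_1$ along $\sigma$ as consecutive intervals starting at $0$. Do the same for $F_2$ along the reverse order. Give the arc $i\to j$ the length of the overlap between the first interval of $i$ and the second interval of $j$. Every cut is then at most the stated minimum, with equality on prefixes.

## 4 Partitioning with Tangent Graphs

The algorithm maintains a metric on $V'$, embeds it into the line, and examines the resulting chain of sets. Either one of these sets is sparse, or the tangent graph along the chain shows that the metric is too expensive. In the second case we have a linear inequality that separates the metric from the optimal cut. This is an instance of the round-or-cut method [9].

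**Lemma 2.** *Let $g\ge0$ be submodular, and suppose that its values and its $\rho$-tangent graphs along any order can be computed in polynomial time. Then sparsest cut has a randomized polynomial-time approximation with ratio $O(\rho\sqrt{\log n})$ for product demands and $O(\rho\log n)$ for arbitrary demands.*

The next lemma adapts the reductions of Leighton and Rao [15]. See [21] for a submodular version of the first one.

**Lemma 3.** *Let $g\ge0$ be submodular. Polynomially many calls to a $\beta$-approximation for its sparsest cut with product demands give:*

1. *a $(b/4)$-balanced set whose cost is at most $4\beta/b$ times that of the best $b$-balanced set;*
2. *an $O(\beta\log n)$-approximate linear ordering.*

Lemmas 1–3 together prove our main result.

**Theorem 2.** *For every DSF cost given by its networks, randomized polynomial time suffices to find:*

1. *an $O(\sqrt{\log n})$-approximate sparsest cut for product demands;*
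2. *an $O(\log n)$-approximate sparsest cut for arbitrary demands;*
3. *a $(b/4)$-balanced set whose cost is $O(\sqrt{\log n}/b)$ times that of the best $b$-balanced set;*
4. *an $O(\log^{3/2}n)$-approximate linear ordering.*

*The hidden constants are absolute.*

## 5 Log-Determinant Features

A *log-determinant feature* is a function $A\mapsto\log\det(I+K_A)$, where $K\succeq0$ is given and $K_A$ is its principal submatrix on $A$. Its *norm* is the spectral norm of $K$.

**Theorem 3.** *Let $f$ be the output of a network whose features are indicators or log-determinant features of norm at most $\kappa\ge2$. Then $I_f$ has $\rho$-tangent graphs with $\rho=O(\log n\log^2\kappa)$, computable in time polynomial in $n$, $N$ and $\log\kappa$. Consequently all four guarantees of Theorem 2 hold for $I_f$ with an additional factor $\rho$.*

For example, take a Gaussian vector whose covariance $\Sigma$ has condition number at most $\kappa$. Scale $\Sigma$ to have least eigenvalue $1$ and put $K=\Sigma-I$. The Shannon mutual information between the coordinates in $A$ and those outside $A$ is then $I_f(A)/2$. Thus polynomially conditioned Gaussian models admit polylogarithmic guarantees.

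## 6 Conclusion

For sparsest cut with product demands, explicit DSFs of any depth admit the same guarantee as graphs. Our algorithm uses the ellipsoid method, and we make no claim about its practical speed. We leave open whether a fast first-order method achieves the same ratios, and whether Theorem 3 needs its dependence on $\kappa$.

## A Proof of Theorem 1

The modular case shows the idea. If $f(A)=w(A)$ with $w\ge0$, both greedy vectors equal $w$, and $\operatorname{diag}(w)$ is a $1$-pairing. A truncation discards some mass from each greedy vector, which leaves other mass without a partner. We pair this leftover mass anew, and doing so can only lower the coverage function.

The orders $\sigma,\tau$ are fixed throughout.

**Lemma 4.** *If $D_u$ is a $\rho$-pairing of $f_u$ and $w_u\ge0$, then $\sum_u w_uD_u$ is a $\rho$-pairing of $\sum_u w_uf_u$.*

*Proof.* All conditions of Definition 1 are linear in $(f,D,z)$. ∎

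**Lemma 5.** *For $\theta>0$, a $\rho$-pairing $D$ of $f$ yields a $\rho$-pairing of $\min(f,\theta)$ in $O(n^2)$ steps.*

*Proof.* We may assume $\theta<f(V)$. The greedy vectors $\tilde x,\tilde y$ of $\min(f,\theta)$ satisfy $0\le\tilde x\le x$ and $0\le\tilde y\le y$, and both have total mass $\theta$. Put $a_i=\tilde x_i/x_i$ and $b_j=\tilde y_j/y_j$, with $0/0=0$. Define
$$D^\circ_{ij}=a_ib_jD_{ij},\qquad r_i=\sum_j a_i(1-b_j)D_{ij},\qquad r'_j=\sum_i(1-a_i)b_jD_{ij}.$$
The row sums of $D^\circ$ are $\tilde x-r$ and its column sums are $\tilde y-r'$. Hence $r(V)=r'(V)$, and we call this number $\mu$. Let
$$\tilde D=D^\circ+r\,r'^{\top}/\mu,$$
omitting the last term if $\mu=0$. This matrix has row sums $\tilde x$ and column sums $\tilde y$.

Since $\mathbf 1[i\in A\text{ or }j\in A]\le\mathbf 1[i\in A]+\mathbf 1[j\in A]$, we have
$$C_{\tilde D}(A)\le C_{D^\circ}(A)+r(A)+r'(A)\le C_D(A).$$
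The second inequality holds entry by entry, because $a_ib_j+a_i(1-b_j)+(1-a_i)b_j\le1$.

Set $\tilde z=\theta z/f(V)\le z$. By (2), the quantity $C_{\tilde D}(A)+(\rho-1)\tilde z(A)$ is at most $\rho f(A)$. It is also at most $\rho\theta$, because $\tilde D$ and $\tilde z$ have total mass $\theta$. ∎

**Lemma 6.** *For any activation $\phi$, a $\rho$-pairing of $f$ yields a $\rho$-pairing of $\phi\circ f$ in $O(n^3)$ steps.*

*Proof.* Assume $f(V)>0$, since otherwise the zero matrix works. Let $0=\theta_0<\dots<\theta_k=f(V)$ be the values of $f$ on the prefixes of the two orders, so $k\le2n$.

Let $\tilde\phi$ interpolate $\phi$ linearly between these points. Its slopes satisfy $c_1\ge\dots\ge c_k\ge c_{k+1}:=0$. On $[0,f(V)]$ we have
$$\tilde\phi(u)=\sum_{l=1}^k(c_l-c_{l+1})\min(u,\theta_l)\le\phi(u).$$
Lemmas 4 and 5 give a $\rho$-pairing of $\tilde\phi\circ f$. This function lies below $\phi\circ f$ and agrees with it on all prefixes of both orders. The same matrix is therefore a $\rho$-pairing of $\phi\circ f$. ∎

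To prove Theorem 1, process the network in topological order, applying Lemma 4 and then Lemma 6 at each node. Each wire costs $O(n^2)$ steps and each node costs $O(n^3)$. For an indicator feature, the diagonal matrix is a $\rho$-pairing for every $\rho$, with $z=x$. ∎

## B Proof of Lemma 1

For an order $\tau$, let $\ell_\tau$ be the unique affine function that agrees with $g$ on the prefixes of $\tau$. We use the dual certificate produced by submodular minimization.

**Lemma 7 (Adopted from [20]).** *For submodular $g$, polynomially many evaluations and arithmetic operations yield at most $n$ orders $\tau_k$ and convex weights $\nu_k$ such that $\ell=\sum_k\nu_k\ell_{\tau_k}$ satisfies $\min_A\ell(A)=\min_Ag(A)$.*

Fix $\sigma$. We first show that, for each $\tau$, we can compute a digraph $H_\tau$ on $V$ with
$$\ell_\tau(A)+\operatorname{cut}_{H_\tau}(A)\le g(A),\quad\text{with equality on the prefixes of }\sigma.\tag{3}$$
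It suffices to treat the three terms of (1) separately.

- For $f_1$, take the $1$-pairing $D$ from Theorem 1. Then $y(A)+\operatorname{cut}_D(A)=C_D(A)\le f_1(A)$. On a prefix $X$ of $\sigma$ we also have $C_D(X)\ge x(X)=f_1(X)$, so equality holds.
- For $f_2(V\setminus A)$, apply the same argument to the two reversed orders and reverse all arcs. This works because complements of prefixes are prefixes of the reversed order.
- The affine term needs no arcs.

Average (3) with the weights from Lemma 7. This gives $\ell(A)+\operatorname{cut}_H(A)\le g(A)$, with equality on the prefixes of $\sigma$, where $\min\ell=\min g\ge0$. If $v$ is the vector of linear coefficients of $\ell$, then
$$\ell(A)=\min\ell+\sum_{i\in A}\max(v_i,0)+\sum_{i\notin A}\max(-v_i,0).$$
These three non-negative parts are realized by arcs $s\to t$, $i\to t$ and $s\to i$. Adding the arcs to $H$ gives a $1$-tangent graph. ∎

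## C Proof of Lemma 2

A semimetric $d$ on $V'$ has *negative type* if the matrix $(d_{ti}+d_{tj}-d_{ij})_{i,j\ne t}$ is positive semidefinite.

**Lemma 8 (Adopted from [3, 7, 16], in the form used in [13]).** *Given a semimetric $d$ of negative type on $V'$ and demands $\omega$, a randomized polynomial-time algorithm finds $u\in\mathbb R^{V'}$ with*
$$|u_i-u_j|\le d_{ij}\ \text{ for all }i,j,\qquad\sum\omega_{ij}|u_i-u_j|\ge\frac1\alpha\sum\omega_{ij}d_{ij}.$$
*Here $\alpha=O(\log n)$ in general, and $\alpha=O(\sqrt{\log n})$ for product demands.*

Take $\alpha\ge1$. The output can be checked, so by repetition we may assume that every call succeeds. Let $A^*$ be a sparsest cut, with ratio OPT. We construct a procedure TEST$(\lambda)$ that finds a set of ratio below $\lambda$ whenever $\lambda>0$ and $\lambda\ge4\alpha\rho\,\mathrm{OPT}$.

**The search space.** Put $n'=n+2$, and let $\omega_{\min}$ be the least positive demand. Let $\mathcal K$ be the convex set of negative-type semimetrics on $V'$ with
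$$\sum\omega_{ij}d_{ij}\ge1,\qquad d_{ij}\le1+1/\omega_{\min}.$$
Following [2], define the directed distances
$$\delta_{ij}(d)=\tfrac12(d_{ij}+d_{ti}-d_{tj}).$$
They are linear in $d$, and $0\le\delta_{ij}(d)\le d_{ij}$ for every semimetric. If $d$ is the cut metric of $S=A\cup\{s\}$, then $\delta_{ij}(d)=\mathbf 1[i\in S,\ j\notin S]$.

Let $d^*$ be the cut metric of $A^*\cup\{s\}$ divided by $\omega(A^*)$. With $\eta=1/(16\alpha n'^2)$, consider the box
$$\mathcal B=\Big\{d^*+e:\ \eta\le e_{ij}\le\big(1+\tfrac1{2n'}\big)\eta\ \text{ for all }i\ne j\Big\}.$$
Each such $e$ satisfies the triangle inequality. Its matrix $(e_{ti}+e_{tj}-e_{ij})$ differs from $\eta(I+\mathbf 1\mathbf 1^\top)$ by at most $\eta/n'$ in each entry, so it is positive semidefinite. Thus $\mathcal B\subseteq\mathcal K$.

**Rounding.** Given $d\in\mathcal K$, obtain $u$ from Lemma 8 and put $h^\pm_i=(d_{ti}\pm u_i)/2$. Both vectors satisfy $h^\pm_i-h^\pm_j\le\delta_{ij}(d)$. Since $h^+-h^-=u$, one of them, which we call $h$, satisfies
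$$\sum\omega_{ij}|h_i-h_j|\ge\frac1{2\alpha}.\tag{4}$$
Let $\sigma$ sort $V$ by decreasing $h$. If some prefix $X$ has $g(X)<\lambda\omega(X)$, return it.

**Cutting.** Otherwise, compute a $\rho$-tangent graph $H$ along $\sigma$ and put $H'_{ij}=\min(\rho H_{ij},\lambda)$. Then set the weights of all arcs $i\to s$ and $t\to i$, for $i\in V$, to $\lambda$. These arcs never leave a set $A\cup\{s\}$, so
$$\operatorname{cut}_{H'}(A\cup\{s\})\le\rho\,g(A)\qquad\text{for all }A.\tag{5}$$

Let $S_\theta=\{i\in V':h_i>\theta\}$, and let $X=S_\theta\cap V$, which is a prefix of $\sigma$. We claim that $\operatorname{cut}_{H'}(S_\theta)\ge\lambda\omega(X)$. This is trivial if $X$ is $\emptyset$ or $V$. Otherwise there are two cases.

- If $s\notin S_\theta$ or $t\in S_\theta$, an arc of weight $\lambda\ge\lambda\omega(X)$ leaves $S_\theta$.
- If $S_\theta=X\cup\{s\}$, the cut is at least $\min(g(X),\lambda)\ge\lambda\omega(X)$.

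Define the linear function $\Lambda(\cdot)=\sum_{i,j}H'_{ij}\delta_{ij}(\cdot)$. Integrating the claim over $\theta$ and using (4),
$$\Lambda(d)\ge\sum_{i,j}H'_{ij}\max(h_i-h_j,0)=\int_{\mathbb R}\operatorname{cut}_{H'}(S_\theta)\,d\theta\ge\frac{\lambda}{2\alpha}.$$
On the other hand, (5) shows that every point of $\mathcal B$ satisfies
$$\Lambda(d^*+e)\le\rho\,\mathrm{OPT}+2\eta\lambda n'^2\le\frac{3\lambda}{8\alpha}.$$
So $\Lambda$ separates $d$ from $\mathcal B$.

**Termination.** TEST runs the ellipsoid method from a ball containing $[0,1+1/\omega_{\min}]^{\binom{n'}2}$. If the center lies outside $\mathcal K$, it cuts with a violated constraint. Otherwise it rounds or cuts as above.

Every ellipsoid contains $\mathcal B$. The dimension is $O(n^2)$, and each step multiplies the volume by at most $e^{-\Omega(1/n^2)}$. Hence TEST returns a set within $O(n^4\log(n/\omega_{\min}))$ steps. For other values of $\lambda$, we stop after the same number of steps and report failure if no set was returned.

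**Choosing $\lambda$.** For each ordered pair $(i,j)$ with positive demand, minimize $g$ over the sets that contain $i$ but not $j$. The heaviest pair separated by $A^*$ has demand at least $\omega(A^*)/n^2$, so the best of these sets has ratio at most $n^2\,\mathrm{OPT}$.

If this ratio is zero, we are done. Otherwise, call TEST repeatedly with $\lambda$ equal to half the current ratio. At most $O(\log n)$ calls succeed. The first failure implies that the current ratio is less than $8\alpha\rho\,\mathrm{OPT}$. ∎

## D Proof of Lemma 3

Submodularity and non-negativity give
$$g(A\cup B)\le g(A)+g(B),\qquad g(A\cap B)\le g(A)+g(B).\tag{6}$$

**Balanced cut.** Let $A^*$ be an optimal $b$-balanced set, and start with $U=V$. While $\pi(U)>1-b/2$, compute a $\beta$-approximate sparsest cut $T\subseteq V$ for the demands $\pi_i\pi_j$ on pairs within $U$. Remove the lighter of $U\cap T$ and $U\setminus T$ from $U$. Call $T$ *inner* in the first case and *outer* in the second. Let $\mu>0$ be the weight removed. There are at most $n$ rounds.

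At the start of a round, both sides of $A^*$ have weight at least $b/2$ in $U$, and one has weight at least $\pi(U)/2$. Therefore
$$g(T)\le\beta g(A^*)\frac{\pi(U\cap T)\,\pi(U\setminus T)}{\pi(U\cap A^*)\,\pi(U\setminus A^*)}\le\frac{4\beta\mu}{b}\,g(A^*).$$
All the sets $T$ together cost at most $4\beta g(A^*)/b$.

The final $U$ has weight at least $(1-b/2)/2\ge3/8$, and the rounds of one type removed weight at least $b/4$.

- If that type is inner, output the union of the inner sets. It contains what they removed and avoids the final $U$.
- Otherwise, output the intersection of the outer sets. It avoids what they removed and contains the final $U$.

The output is $(b/4)$-balanced, and (6) bounds its cost.

**Linear ordering.** Start with $U=V$. For $|U|\ge2$, apply the first part with $b=1/3$ and $\pi$ uniform on $U$, obtaining $T_U\subseteq V$. Place $U\cap T_U$ before $U\setminus T_U$ and recurse on both. The recursion has depth $O(\log n)$.

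In an optimal order, let $c_i$ be the cost of the prefix ending at $i$, so that $\mathrm{OPT}=c(V)$. At least $|U|/4$ elements of $U$ have their rank within $U$ between $|U|/3$ and $2|U|/3$. The prefixes ending at these elements are $1/3$-balanced on $U$. It follows that
$$|U|\,g(T_U)=O(\beta)\,c(U).\tag{7}$$

Each non-empty proper prefix $X$ of our order ends at the split point of one block $U_k$. Let $V=U_1\supset\dots\supset U_k$ be the path to this block, and put $Y_k=T_{U_k}$. For $j<k$, put
$$Y_j=\begin{cases}T_{U_j}\cap Y_{j+1}&\text{if }U_{j+1}\text{ is the first child of }U_j,\\ T_{U_j}\cup Y_{j+1}&\text{otherwise.}\end{cases}$$
By downward induction, $Y_j\cap U_j=X\cap U_j$. Thus $Y_1=X$, and (6) gives $g(X)\le\sum_jg(T_{U_j})$.

A block $U$ is charged by $|U|-1$ prefixes, and blocks at the same depth are disjoint. By (7), the total cost is at most $g(V)+O(\beta\log n)\,\mathrm{OPT}$. Finally, $g(V)\le\mathrm{OPT}$. ∎

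## E Proof of Theorem 3

We first construct a pairing of a single feature $f(A)=\log\det(I+K_A)$. Write $K=B^\top B$, so that $BB^\top\preceq\kappa I$. For $p\in[0,1]^V$ and $P=\operatorname{diag}(p)$, put
$$F(p)=\log\det(I+BPB^\top),\qquad W(p)=B^\top(I+BPB^\top)^{-1}B.$$
Then $F(\mathbf 1_A)=f(A)$, $\partial_iF=W_{ii}$ and $\partial_jW_{ii}=-W_{ij}^2$. Each $W_{ii}$ is convex in $p$, by convexity of the matrix inverse.

A non-decreasing piecewise-linear path from $\mathbf 0$ to $\mathbf 1$ has a *path vector* $z_i=\int W_{ii}(p)\,dp_i\ge0$, as in the Aumann–Shapley construction [4]. It satisfies $z(V)=f(V)$. Let $p_A$ be $p$ with the coordinates outside $A$ set to zero. Convexity gives
$$W_{ii}(p_A)\ge W_{ii}(p)+\sum_{j\notin A}p_jW_{ij}(p)^2.$$
Consequently
$$f(A)=\sum_{i\in A}\int W_{ii}(p_A)\,dp_i\ \ge\ z(A)+\sum_{i\in A,\,j\notin A}\int p_jW_{ij}(p)^2\,dp_i.\tag{8}$$

Call an undirected graph $G$ *supported* by $f$ if some $z\ge0$ with $z(V)=f(V)$ satisfies $z(A)+\operatorname{cut}_G(A)\le f(A)$ for all $A$. An average of supported graphs is supported.

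Put $\bar p_i=p_i+1/\kappa$, and let $G_p$ have edge weights $\bar p_i\bar p_jW_{ij}(p)^2$. Let $c_0=8^4$.

**Lemma 9.** *If $\bar p'_i/\bar p_i\in[1/4,4]$ for all $i$, then $\operatorname{cut}_{G_{p'}}(A)\le c_0\operatorname{cut}_{G_p}(A)$ for all $A$.*

*Proof.* Let $\bar P=\operatorname{diag}(\bar p)$ and $Q=\bar P^{1/2}W\bar P^{1/2}$, and use primes for the same objects at $p'$. Since $B\bar PB^\top\preceq I+BPB^\top$, we have $\|Q\|\le1$, and likewise $\|Q'\|\le1$. With $\Pi=\operatorname{diag}(\mathbf 1_A)$,
$$\operatorname{cut}_{G_p}(A)=\tfrac12\|Q\Pi-\Pi Q\|_F^2.$$
Let $E=P'-P$. The resolvent identity gives $(I-W'E)W=W'=W(I-EW')$. Since $E$ commutes with $\Pi$,
$$W'\Pi-\Pi W'=(I-W'E)(W\Pi-\Pi W)(I-EW').$$
Thus $Q'\Pi-\Pi Q'=T(Q\Pi-\Pi Q)T^\top$, where
$$T=(I-Q'E\bar P'^{-1})\,\bar P'^{1/2}\bar P^{-1/2}.$$
The hypothesis gives $\|E\bar P'^{-1}\|\le3$, so $\|T\|\le4\cdot2=8$. ∎

**Lemma 10.** *For every $p\in[0,1]^V$, the graph $G_p/(36c_0)$ is supported.*

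*Proof.* Apply (8) to the path that goes straight from $\mathbf 0$ to $\bar p/2$ and then to $\mathbf 1$. In the last sum, keep only the segment $p'=\theta\bar p/4$ with $\theta\in[1,2]$. On this segment $\bar p/4\le\bar p'\le3\bar p/2$, so
$$p'_j\,dp'_i\ge\tfrac1{16}\bar p_i\bar p_j\,d\theta\ge\tfrac1{36}\bar p'_i\bar p'_j\,d\theta.$$
The segment contributes at least $\frac1{36}\int_1^2\operatorname{cut}_{G_{p'}}(A)\,d\theta$. Now apply Lemma 9 with $p$ and $p'$ exchanged. ∎

**Lemma 11.** *Partition $V$ into $V_1,V_2$. Let $z^0$ be the vector of the straight path, and let $z^1$ be the vector of the path $\mathbf 0\to\mathbf 1_{V_1}\to\mathbf 1$. One can compute a supported graph $G$ with*
$$|z^1(A)-z^0(A)|\le\gamma_0\operatorname{cut}_G(A)\quad\text{for all }A,\qquad\gamma_0=O(\log^2\kappa).$$

*Proof.* Write $(u,v)$ for the point equal to $u$ on $V_1$ and to $v$ on $V_2$. For $i\in V_1$ and $j\in V_2$, put
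$$J_{ij}=\iint_{0\le v\le u\le1}W_{ij}(u,v)^2\,du\,dv.$$
From $\partial_jW_{ii}=-W_{ij}^2$ we obtain
$$z^1_i-z^0_i=\int_0^1[W_{ii}(u,0)-W_{ii}(u,u)]\,du=\sum_{j\in V_2}J_{ij},$$
$$z^1_j-z^0_j=\int_0^1[W_{jj}(1,v)-W_{jj}(v,v)]\,dv=-\sum_{i\in V_1}J_{ij}.$$
When we sum over $A$, only the pairs separated by $A$ remain. Hence
$$|z^1(A)-z^0(A)|\le\iint_{[0,1]^2}\frac{\operatorname{cut}_{G_{(u,v)}}(A)}{(u+1/\kappa)(v+1/\kappa)}\,du\,dv.$$

Divide $[0,1]$ into $k=\lceil\log_2(1+\kappa)\rceil$ intervals, on each of which $u+1/\kappa$ varies by a factor of at most $2$. On each interval, $\int du/(u+1/\kappa)<1$. Choose one point $p$ in each of the $k^2$ resulting rectangles. By Lemma 9, the double integral is at most $c_0\sum_p\operatorname{cut}_{G_p}(A)$.

Let $G$ be the average of the graphs $G_p/(36c_0)$. It is supported by Lemma 10, and we may take $\gamma_0=36c_0^2k^2$. ∎

**Pairing one feature.** Halve the order $\sigma$ recursively into blocks, reaching singletons after $L=\lceil\log_2n\rceil$ levels. Let $z^{(l)}$ be the vector of the path that raises the blocks of level $l$ from $0$ to $1$, one block at a time. Then $z^{(L)}$ is the greedy vector $x$, while $z^{(0)}$ does not depend on $\sigma$.

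For a block $Z$ with set of predecessors $Y$, define $f_Z(A)=f(Y\cup A)-f(Y)$ for $A\subseteq Z$. This is a log-determinant feature whose matrix is the $Z$-submatrix of $W(\mathbf 1_Y)$, so its norm is at most $\kappa$. Apply Lemma 11 to each block that is split at level $l$.

By submodularity, $\sum_Zf_Z(A\cap Z)\le f(A)$, with equality at $A=V$. The sum $G_l$ of the block graphs is therefore supported by $f$, and
$$|z^{(l+1)}(A)-z^{(l)}(A)|\le\gamma_0\operatorname{cut}_{G_l}(A).$$
Do the same for $\tau$ and average the $2L$ graphs. We get a supported graph $G$, with witness $z$, such that
$$|x(A)-y(A)|\le\gamma\operatorname{cut}_G(A)\quad\text{for all }A,\qquad\gamma=2L\gamma_0.$$

By the max-flow min-cut theorem, the capacities $\gamma G$ carry a flow with net supplies $x-y$. Decompose it into paths from vertices with positive supply to vertices with negative supply. For $i\ne j$, let $D_{ij}$ be the amount sent from $i$ to $j$, and put $D_{ii}=\min(x_i,y_i)$. Then $D$ has row sums $x$ and column sums $y$.

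Let $\operatorname{sep}_D(A)$ be the sum of $D_{ij}$ over the ordered pairs separated by $A$. Each path with separated ends crosses the cut, so $\operatorname{sep}_D\le\gamma\operatorname{cut}_G$. Therefore
$$C_D(A)=\tfrac12\big(x(A)+y(A)+\operatorname{sep}_D(A)\big)\le f(A)+\tfrac\gamma2\big(f(A)-z(A)\big).$$
This is (2) with $\rho=1+\gamma/2=O(\log n\log^2\kappa)$. The construction uses polynomially many matrix inversions and one maximum flow.

**The whole network.** Now let $f$ be the output of the network, and let $\tau$ be the reverse of $\sigma$. Theorem 1 gives a $\rho$-pairing $D$ of $f$. We have $C_D(A)+C_D(V\setminus A)=f(V)+\operatorname{sep}_D(A)$. Adding (2) for $A$ and for $V\setminus A$ yields
$$\operatorname{sep}_D(A)\le\rho\,I_f(A).$$
For a prefix $X$ of $\sigma$, we have $x(X)=f(X)$ and $y(X)=f(V)-f(V\setminus X)$. Thus
$$\operatorname{sep}_D(X)\ge x(X)-y(X)=I_f(X).$$
So $(D+D^\top)/\rho$, with $s$ and $t$ isolated, is a $\rho$-tangent graph of $I_f$. Since $I_f$ is non-negative and submodular, Lemmas 2 and 3 complete the proof. ∎

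## F Cases Where the Network Is Needed

One might hope to obtain Theorem 2 from value queries alone, or by rewriting the cost exactly as a small graph. Neither approach works.

**Value queries.** The example is that of [21]. Let $R$ be a uniformly random half of $V$, and let $\theta=n/4+\Delta\le n/2$. Consider the DSF costs
$$g_0(A)=\min(|A|,n/2)-|A|/2,$$
$$g_R(A)=\min\big(n/2,\ \min(\theta,|A\cap R|)+\min(\theta,|A\setminus R|)\big)-|A|/2.$$
Fix $A$, and fix a subset of $A$ of size $\min(|A|,n/2)$. The two costs agree at $A$ unless this subset has more than $\theta$ elements on one side of $R$. By Hoeffding's inequality, that has probability at most $2e^{-4\Delta^2/n}$.

Take $\Delta=C\sqrt{n\log n}$ with $C$ large. An algorithm making a given polynomial number of queries then sees only values of $g_0$ with high probability, including at its output $A$. That output has $g_R(A)/(|A||V\setminus A|)\ge1/(2n)$, whereas $R$ achieves $4\Delta/n^2$. The gap is $\Omega(\sqrt{n/\log n})$.

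**Exact graph representations.** Let $w_i=2^{i-1}$ for $i=1,\dots,n$, and consider the DSF cost
$$g(A)=\sqrt{w(A)}-w(A)/\sqrt{w(V)}.$$
Suppose that $g(A)$ always equals a cut value in a fixed graph with $M$ arcs, minimized over the placement of auxiliary vertices. Then $\sqrt1,\dots,\sqrt{2^n-1}$ lie in the rational span of the $M$ capacities and $1/\sqrt{w(V)}$.

More than half of the integers $1,\dots,2^n-1$ are squarefree, and their square roots are linearly independent over $\mathbb Q$. Hence $M\ge2^{n-1}-1$.

## G Algorithm for Sparsest Cut

Algorithm 1 summarizes TEST from Appendix C, and Algorithm 2 is the outer search. For a DSF cost, $\rho=1$ and the tangent graph comes from Lemma 1.

```
Algorithm 1: TEST(λ)
  E ← a ball containing 𝒦
  repeat O(n⁴ log(n/ω_min)) times
      d ← center of E
      if d ∉ 𝒦 then
          update E with a violated constraint
      else
          u ← line embedding of d                  (Lemma 8)
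          h ← the vector (d_t ± u)/2 that satisfies (4)
          σ ← V sorted by decreasing h
          if a prefix X of σ has g(X) < λ·ω(X) then return X
          H ← ρ-tangent graph of g along σ
          form H′ and Λ; update E with Λ(·) ≤ Λ(d)
  return failure
```

```
Algorithm 2: Sparsest cut
  A ← the sparsest of the minimum (i,j)-cuts of g with ω_ij > 0
  while g(A) > 0 and TEST(g(A)/(2ω(A))) returns a set X do
      A ← X
  return A
```
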